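\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\kl}{\mathrm{kl}}

\title{Learning Stochastic Bandits over a Social Network without Trusting One's Neighbours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents who learn a common Bernoulli bandit over a network, each observing the actions and rewards of its neighbours. We ask how small the regret of the network can be if every agent must be able to learn whatever its neighbours do. One might expect that each neighbourhood then needs its own full set of samples. We show that it does not. An agent can use the reward noise of one neighbour to cross-examine another, and so rely on exploration that it never sees. On every connected graph, the optimal regret is asymptotically that of a single optimal agent, multiplied by the value of a linear program determined by the clique separators of the graph. The multiplier is the fractional domination number on chordal graphs, and is one on graphs without a clique separator. It is $\lceil m/3\rceil$ on a path of $m$ agents, falls to $1$ when the path is closed into a ring, and can rise to $\lceil m/5\rceil$ when chords are added. We also find the cost of the cross-examination. If the explorers exceed the statistical minimum by a fraction $\epsilon$, a neighbourhood without explorers needs order $\epsilon^{-1}\ln\ln n$ sub-optimal plays in $n$ rounds, and this many suffice. Finally, we obtain the exact multiplier for arbitrary sets of deviating agents when adjacent deviators can talk in private.
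\end{abstract}

\section{Introduction}
We work in the collaborative bandit model of Kolla, Jagannathan and Gopalan~\cite{KJG}. Agents sit at the nodes of a graph and face the same stochastic Multi-Armed Bandit (MAB). After each round, an agent sees which arms its neighbours played and what they earned. There is no other communication.

The results of~\cite{KJG} point to a tension between efficiency and trust. Their Follow Your Leader (FYL) policy has small regret, but a follower who copies a faulty leader never learns. They exclude such dependence through the notion of \emph{individual consistency}. This asks that an agent learn under any policies of its neighbours, and that it do so conditionally on each possible history of the rest of the network. For policies that are individually consistent and non-altruistic (NAIC), they show that every neighbourhood must collect as many samples as an isolated agent. On a ring of $m$ agents, the regret is then at least $m/3$ times that of a single agent.

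In this paper we keep only the operational part of this requirement: \emph{each agent must learn, however its neighbours behave}. We call such policies neighbour-proof, and we ask for their least possible regret. At first sight the answer should not change. Everything that an agent hears about the rest of the network comes through its neighbours, and all of them may be lying.

However, the neighbours are confined to the network too. Consider an agent $v$ on a ring, with neighbours $u$ and $u'$. The rewards of $u$ are fresh random bits, which $v$ sees and $u'$ does not. Suppose that the other agents pass these bits round the ring only when they are satisfied that enough exploration has been done. If $u'$ can then recite the bits, $v$ knows that the distant agents are satisfied, although it trusts neither $u$ nor $u'$. We determine exactly how much this idea can achieve.

\subsection{Our Contributions}
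First, we define a graph parameter $\lambda(G)$ by a covering linear program with one constraint per node. We construct a neighbour-proof policy, called Relay, whose regret is asymptotically $\lambda(G)$ times the single-agent optimum of Lai and Robbins~\cite{LR}. On a ring, one agent does all the exploration, and every agent still has logarithmic regret if both of its neighbours deviate.

Second, we prove that no neighbour-proof policy has a smaller constant. The only obstruction is a clique of neighbours that separates an agent from part of the network, since such a clique can simulate that part. As a consequence, adding links can multiply the \emph{optimal} regret by a factor of order $m$.

Third, we show that verification has an unavoidable cost of order $\ln\ln n$. We determine, up to a factor depending on the graph, how this cost trades off against the amount of exploration.

Finally, we allow each agent to distrust arbitrary sets of nodes, and we let adjacent deviators share their observations. The same policy is again optimal, with connected separators in the role of cliques. On a ring in which any $f\ge2$ agents may deviate, the multiplier is exactly $m/(m-f+2)$.

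\subsection{Related Work}
The closest work is~\cite{KJG}, which closes by suggesting that good policies might signal through their actions and rewards. Relay is a policy of this kind. When all agents are trusted and can exchange messages, the single-agent constant is attainable by the whole network~\cite{Wang,Newton}. The use of a single explorer appears in~\cite{Wang}. Upper confidence bound policies on pooled samples tolerate arbitrary neighbours~\cite{KJG,Celis}, but their network regret bounds grow with quantities such as the clique cover number~\cite{Madhushani}. A free rider can have bounded regret if an agent whom it observes directly explores enough~\cite{Jung}. Covering programs also govern a single learner with side observations~\cite{Bucc}.

Vial, Shakkottai and Srikant~\cite{Vial} study malicious agents in a model where arms are recommended by gossip. They bound the regret during an attack, assuming that the honest agents form a connected subgraph. Our question is different: we ask what the guarantee costs when nobody deviates, and we allow an agent to be surrounded by deviators.

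Several of our tools come from other areas. Questioning two parties who cannot confer is the idea behind multi-prover proofs~\cite{BGKW}. Prescribing behaviour so as to close covert channels is used in collusion-free protocols~\cite{LMS}. Signalling through actions is familiar from multiplayer bandits~\cite{BP} and from repeated games on graphs~\cite{RT}, and our encoding is pulse-position modulation. Our lower bound combines a change of measure~\cite{LR,GMS} with a simulation argument of the kind used in Byzantine agreement~\cite{FLM}. In that literature the faulty nodes act as one, so any vertex cut that they occupy is an obstruction. To our knowledge, neither the role of clique separators in bandit learning nor the $\ln\ln n$ trade-off has been observed before.

\emph{Organization.} Section~\ref{Model} gives the model. Section~\ref{Policy} presents the Relay policy, and Section~\ref{Lower} the matching lower bounds. Section~\ref{Coal} treats coalitions, and Section~\ref{Concl} concludes. The proofs of the theorems are in the appendices.

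\section{System Model}\label{Model}
Let $G=(V,E)$ be a connected graph with $m\ge2$ nodes. The agents know $G$ and their positions in it. We write $\Nb(v)$ for the set consisting of $v$ and its neighbours. For $S\subseteq V$, let $\Nb(S)=\bigcup_{v\in S}\Nb(v)$ and $\partial S=\Nb(S)\setminus S$. We abbreviate $\partial\{v\}$ to $\partial v$.

There are $K\ge 2$ Bernoulli arms. An \emph{instance} is a vector of means $\mu\in(0,1)^K$ with a unique best arm $i^*$. Put $\mu^*=\mu_{i^*}$ and $\Delta_i=\mu^*-\mu_i$. If agent $v$ plays arm $i$ in round $t$, it receives $X^v_i(t)$, and these rewards are independent over $v$, $i$ and $t$. A policy $\Phi^v$ chooses the next arm from a private random seed and the past actions and rewards of $\Nb(v)$. A network policy is a tuple $\Phi=(\Phi^v)_{v\in V}$.

Let $T^v_i(n)$ count the plays of arm $i$ by $v$ in the first $n$ rounds. The expected regret of the network is
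\[
\E[R^G(n)]=\sum_{v\in V}\sum_{i\neq i^*}\Delta_i\,\E[T^v_i(n)].
\]
Here, and in the statements of our results, $\E$ without a subscript refers to the run in which everybody follows $\Phi$. With $\kl$ denoting the Bernoulli divergence, the optimal single-agent constant~\cite{LR} is
\[
c(\mu)=\sum_{i\ne i^*}\frac{\Delta_i}{\kl(\mu_i,\mu^*)}.
\]

A \emph{deviation} $\sigma$ by a set $F\subseteq V$ replaces the policies of the agents in $F$ by arbitrary policies. These may use a common random seed, independent of the rewards and of the other seeds. Thus the deviators can plan together in advance, and can tailor their plan to the instance. During play they observe only their own neighbourhoods. As in~\cite{KJG}, they cannot hide or falsify their rewards. Agents outside $F$ follow $\Phi$ and are called \emph{honest}.

\begin{definition}[Neighbour-proof policy]\label{def:np}
A policy $\Phi$ is \emph{neighbour-proof} if, for every instance, every agent $v$, every $i\ne i^*$ and every $\alpha>0$,
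\begin{equation}\label{eq:np}
\sup_{\sigma}\ \E_\sigma[T^v_i(n)]=o(n^\alpha),
\end{equation}
where $\sigma$ ranges over the deviations by $\partial v$.
\end{definition}

Requiring~\eqref{eq:np} for each $\sigma$ separately gives the same class. Indeed, if deviations $\sigma_j$ violate~\eqref{eq:np} at horizons $n_j\ge2^j$, then their mixture with weights proportional to $j^{-2}$ violates it with exponent $\alpha/2$.

A non-altruistic agent in the sense of~\cite{KJG} plays a sub-optimal arm $O(1)$ times in expectation after seeing $O(\ln n)$ samples of it, whatever the others do. Hence every NAIC policy is neighbour-proof. The FYL policy is not.

\begin{definition}[Verifiable region and cover]
The \emph{verifiable region} $W(v)$ is the union of $\Nb(v)$ and those components $D$ of $G-\Nb(v)$ for which $\partial D$ is not a clique. A \emph{cover} is a vector $x\in[0,\infty)^V$ such that $\sum_{u\in W(v)}x_u\ge1$ for all $v$. We define
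\begin{equation}\label{eq:lp}
\lambda(G)=\min\Big\{\sum_{u\in V}x_u:\ x\text{ is a cover}\Big\}.
\end{equation}
\end{definition}

This parameter can be computed in polynomial time. Replacing $W(v)$ by $\Nb(v)$ gives the fractional domination number $\gamma_f(G)$, so $1\le\lambda(G)\le\gamma_f(G)$. By~\cite[Theorem 3(i)]{KJG}, the regret of an NAIC policy is at least $(\gamma_f(G)-o(1))\,c(\mu)\ln n$.

\section{The Relay Policy}\label{Policy}
The inputs are a cover $x$ and a \emph{schedule}, that is, a sequence of integers with $\ell_1=1$, $\ell_k<\ell_{k+1}\le2\ell_k$ and $\ell_k/k\to\infty$. The policy is deterministic and runs in epochs of fixed lengths. In epoch $k$ we write $\ell=\ell_k$ and
\[
q=\ell^2,\quad \delta=\ell^{-1/4},\quad h=\ell+\sqrt\ell,\quad d=\lceil\ell/4\rceil .
\]
For $b<1$, let $\kl^+(p,b)=\kl(p,b)$ if $p<b$, and $\kl^+(p,b)=0$ otherwise. This is nonincreasing in $p$ and nondecreasing in $b$.

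Each agent holds a \emph{candidate} arm, initially arm $1$, which changes only between epochs. An epoch has four phases. In Phases 1--3, an agent plays its candidate unless told otherwise.

\textbf{Phase 1 (Calibration).} This lasts $q$ rounds. Agent $v$ sets $b_v$ equal to its own average reward in the phase, minus $\delta$.

\textbf{Phase 2 (Exploration).} There is one block of $q$ rounds for each arm. The \emph{record} $(u,i)$ lists the rewards that $u$ has obtained from arm $i$ during block $i$ of this and all earlier epochs. It is known to all of $\Nb(u)$. Let $\bar Y^u_i(s)$ be the average of its first $s$ entries. The record \emph{rejects} a level $b$ if $x_u=0$, or if
\[
s\cdot\kl^+\big(\bar Y^u_i(s),b\big)\ge x_uh
\]
for some $s\in\{1,\dots,q\}$ not exceeding its length.

In block $i$, agent $u$ plays arm $i$ as long as the record $(u,i)$ has fewer than $q$ entries and does not reject $b_u-2\delta$. At the end of the phase, $v$ is \emph{active} if the record $(u,i)$ rejects $b_v$ for every $u\in\Nb(v)$ and every arm $i$ other than the candidate of $v$. Otherwise $v$ is inactive.

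\textbf{Phase 3 (Verification).} There is one slot for each arm $a$. The \emph{participants} in slot $a$ are the agents who are currently active and have candidate $a$. The instructions below apply only to them. A \emph{pulse} is a play of an arm other than $a$; participants use the next arm in cyclic order.

A \emph{loop} is a sequence $(z,u_1,\dots,u_r)$ of distinct nodes, with $r\ge3$, that forms a cycle of $G$ in this order. The slot consists of $m$ sweeps. Each sweep is a roll call followed by one test for each loop, in a fixed order.

\emph{Roll call.} This lasts two rounds. Each participant plays $a$ and then pulses. Afterwards, it becomes inactive unless all of its neighbours did the same.

\emph{Test of the loop $(z,u_1,\dots,u_r)$.}
\begin{enumerate}
\item The rewards of $u_1$ in the first $16d\ell$ rounds are cut into $16d$ groups of size $\ell$. The parities of the groups form the \emph{challenge} $\xi\in\{0,1\}^{16d}$. We read any such string as $16$ numbers in $\{1,\dots,2^d\}$.
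\item Next, $u_1,\dots,u_r$ each have one turn, in this order. A turn consists of $16$ windows of $2^d$ rounds. An agent \emph{shows} a string by pulsing exactly once in each window of its turn, at the positions that the string specifies. Agent $u_1$ shows $\xi$. For $j\geq2$, agent $u_j$ shows the string that $u_{j-1}$ showed, if there was one.
\item At the end, $z$ becomes inactive unless $u_r$ showed $\xi$ and every neighbour of $z$ played $a$ in all rounds of the test outside that neighbour's own turn.
\end{enumerate}

\textbf{Phase 4 (Exploitation).} This lasts $\lceil e^\ell\rceil$ rounds. An active agent plays its candidate and keeps it. An inactive agent runs a private copy of UCB1~\cite{Auer}, which is resumed from where it last stopped and sees only the rounds in which it is used. The arm that the agent plays most often in this phase becomes its new candidate.

\smallskip
Let $\rho=\limsup_k\ell_{k+1}/\ell_k$ and $k(n)=|\{k:\ell_k\le\ln n\}|$. An agent pulses at most $B_G=m(1+16\Lambda)$ times per epoch as a participant, where $\Lambda$ is the number of loops.

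\begin{theorem}\label{thm:upper}
For every cover, schedule and instance, the Relay policy satisfies the following for all $v\in V$ and $i\ne i^*$.
\begin{itemize}
\item[(i)] $\E_\sigma[T^v_i(n)]=O(\ln n)$, uniformly over deviations $\sigma$ by $\partial v$. In particular, the policy is neighbour-proof.
\item[(ii)] If nobody deviates, then
\[
\E[T^v_i(n)]\le\frac{(\rho+o(1))\,x_v\ln n}{\kl(\mu_i,\mu^*)}+B_G\,k(n)+O(1).
\]
\end{itemize}
In particular, an optimal cover and a schedule with $\rho=1$ give
\[
\E[R^G(n)]\le(\lambda(G)+o(1))\,c(\mu)\ln n.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\emph{Proof sketch:} Let $D\subseteq W(v)$ be a component of $G-\Nb(v)$. Some loop leaves $v$, passes through $D$ and returns, with $u_1$ and $u_r$ non-adjacent. If $D$ does not participate, the challenge can reach $u_r$ only through another neighbour of $v$, and $v$ would see that neighbour pulse. So if $v$ stays active, then with high probability every record in $W(v)$ has been accepted by an honest agent with the same candidate as $v$. Together, these records mislead with probability about $e^{-h}$. This is small enough to justify $e^\ell$ rounds of exploitation. The tests are cheap, because the position of a single pulse carries order $\ell$ bits.

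\subsection{Application to typical networks}
Theorem~\ref{thm:lower} below shows that $\lambda(G)$ is optimal, so the following values are exact regret multipliers.

\begin{corollary}\label{cor:atom}
If no clique disconnects $G$ on removal, then $\lambda(G)=1$, and any one agent can do all the exploration. This includes rings and all $3$-connected triangle-free graphs.
\end{corollary}
\begin{IEEEproof}
If $D$ is a component of $G-\Nb(v)$, then $\partial D$ separates $D$ from $v$, so it is not a clique. Hence $W(v)=V$.
\end{IEEEproof}

A graph is \emph{chordal} if it has no induced cycle of length four or more.

\begin{corollary}\label{cor:chordal}
If $G$ is chordal, then $\lambda(G)=\gamma_f(G)$.
\end{corollary}
\begin{IEEEproof}
Suppose $u,u'\in\partial D$ are non-adjacent. A shortest path from $u$ to $u'$ with interior in $D$ forms, together with $v$, an induced cycle of length at least four. Hence $W(v)=\Nb(v)$.
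\end{IEEEproof}

\begin{corollary}
For $m\ge4$, the multiplier is $\lceil m/3\rceil$ on the path and $1$ on the ring. One can add chords to the ring so that it becomes $\lceil m/5\rceil$.
\end{corollary}
\begin{IEEEproof}
For $p\in\{1,2\}$, join two elements of $\{1,\dots,m\}$ when they differ by at most $p$. This is an interval graph, so it is chordal. The nodes $1,2p+2,4p+3,\dots$ have $\lceil m/(2p+1)\rceil$ disjoint neighbourhoods, and there is a dominating set of the same size. So $\gamma_f=\lceil m/(2p+1)\rceil$. For $p=1$ the graph is the path. For $p=2$ it contains a spanning ring, which ascends through the odd numbers and descends through the even ones.
\end{IEEEproof}

The chords give the honest agents more samples. They also allow the neighbours of an agent to agree on a false account of the rest of the network, and this effect dominates.

\section{Lower Bounds on the Expected Regret}\label{Lower}
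Our first bound says that each verifiable region must contain a full set of samples.

\begin{theorem}\label{thm:lower}
For every neighbour-proof policy, every instance, every $v\in V$ and every $i\ne i^*$,
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\sum_{u\in W(v)}\frac{\E[T^u_i(n)]}{\ln n}\ge\frac1{\kl(\mu_i,\mu^*)}.
\end{equation}
Consequently, $\E[R^G(n)]\ge(\lambda(G)-o(1))\,c(\mu)\ln n$.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the covers describe exactly how the exploration of an arm can be divided among the agents.

We next turn to agents who are far from any explorer. They can never settle on the best arm for good, because a neighbourhood that stays silent is easy to imitate. Moreover, the less spare evidence the explorers hold, the more often it must be confirmed.

\begin{theorem}\label{thm:loglog}
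Suppose that a neighbour-proof policy satisfies
\[
\limsup_{n\to\infty}\sum_{u\in W(v)}\frac{\E[T^u_i(n)]}{\ln n}\le\frac{1+\epsilon}{\kl(\mu_i,\mu^*)}
\]
for some instance, agent $v$, arm $i\ne i^*$ and $\epsilon>0$. Then, on that instance,
\[
\liminf_{n\to\infty}\sum_{u\in\Nb(v)}\sum_{j\ne i^*}\frac{\E[T^u_j(n)]}{\ln\ln n}\ge\frac1{4\epsilon}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

This bound has the right order in both $n$ and $\epsilon$. For $\epsilon\le1$, take $\ell_{k+1}=\lceil(1+\epsilon)\ell_k\rceil$. Then $\rho=1+\epsilon$, and by Theorem~\ref{thm:upper} every agent with $x_u=0$ makes $O(\epsilon^{-1}\ln\ln n)$ sub-optimal plays in expectation.

If the sum in~\eqref{eq:lower} converges to its lower bound, Theorem~\ref{thm:loglog} applies for every $\epsilon$. The regret of $\Nb(v)$ must then grow faster than $\ln\ln n$, and any faster rate suffices. To see this, let $g(n)\to\infty$. After decreasing $g$ for large $n$, we may assume that it is nondecreasing, at least $1$, and $O(\ln\ln n)$. The schedule $\ell_{k+1}=\lceil(1+1/g(\lceil e^{\ell_k}\rceil))\ell_k\rceil$ has $\rho=1$ and $k(n)=O(g(n)\ln\ln n)$.

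\section{Coalitions of Deviating Agents}\label{Coal}
We now let the deviators lie anywhere in the network, and we give them more power. A \emph{threat} is a pair $(v,F)$ with $F\subseteq V\setminus\{v\}$. The connected components of the subgraph induced by $F$ are called \emph{coalitions}. In a \emph{pooled deviation} by $F$, each deviator may use the past observations of its whole coalition, as well as a seed common to $F$. This models unlimited private communication along the edges between deviators.

Let $\mathcal T$ be a family of threats in which every agent occurs at least once as $v$, possibly with $F=\emptyset$. A policy is \emph{$\mathcal T$-proof} if~\eqref{eq:np} holds for every $(v,F)\in\mathcal T$, with $\sigma$ ranging over pooled deviations by $F$.

\begin{definition}[Witness]
A node $w\notin F$ is a \emph{witness} for $(v,F)$ if, for each single coalition $Q$, the nodes $v$ and $w$ lie in the same component of $G-Q$. Let $Z$ be the set of witnesses, and put $W(v,F)=\Nb(Z)$.
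\end{definition}

A witness may be cut off from $v$ by several coalitions together, provided that no one of them does so alone.

\begin{theorem}\label{thm:coal}
Define covers by the constraints $\sum_{u\in W(v,F)}x_u\ge1$ for $(v,F)\in\mathcal T$, and let $\lambda(G,\mathcal T)$ be the least total weight of a cover.
\begin{itemize}
\item[(i)] With any such cover, Relay satisfies Theorem~\ref{thm:upper}(ii). For every $(v,F)\in\mathcal T$, agent $v$ has expected regret $O(\ln n)$, uniformly over pooled deviations by $F$.
\item[(ii)] Every $\mathcal T$-proof policy satisfies~\eqref{eq:lower} with $W(v,F)$ in place of $W(v)$, for every $(v,F)\in\mathcal T$.
\end{itemize}
Hence the optimal regret of $\mathcal T$-proof policies is $(\lambda(G,\mathcal T)+o(1))\,c(\mu)\ln n$.
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{corollary}
Let $G$ be a ring, let $2\le f\le m-1$, and let $\mathcal T$ consist of all threats with $|F|\le f$. Then
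\[
\lambda(G,\mathcal T)=\frac m{m-f+2}.
\]
\end{corollary}
\begin{IEEEproof}
A coalition is an arc, and removing one arc leaves the ring connected. So $W(v,F)=\Nb(V\setminus F)$, which has at least $m-f+2$ nodes. Hence $x_u=1/(m-f+2)$ is a cover. If $F$ is an arc of $f$ nodes, then $W(v,F)$ is an arc of exactly $m-f+2$ nodes. Adding the constraints for its $m$ rotations gives the lower bound.
\end{IEEEproof}

Thus, on a ring, protecting every honest agent against any half of the population costs less than a factor of two. The multiplier $m/3$ of~\cite{KJG} is reached only at $f=m-1$, when each agent distrusts everybody else.

\section{Concluding Remarks}\label{Concl}
We determined the least regret that a network can attain when no agent relies on the good behaviour of its neighbours. The answer depends on which neighbours can observe one another. Reward noise allows an agent to verify exploration anywhere except behind a clique of its neighbours, at a cost of roughly $\ln\ln n$ sub-optimal plays.

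Our results are asymptotic, for a fixed known graph and Bernoulli arms, and the lower-order terms are large. Theorem~\ref{thm:upper} uses only one loop for each pair $(v,D)$, so fewer than $m^2$ loops are needed there, but we make no claim about moderate horizons. We also leave open the exact constant for arbitrary sets of deviators who cannot pool their observations. Theorem~\ref{thm:coal} gives an upper bound for that problem. Deviators whom no honest agent watches can signal through their actions, so the answer may depend on the delay and capacity of such signals.

\section*{Appendix A}
We prove Theorem~\ref{thm:upper} through four lemmas. Fix an agent $v$ and a deviation by $\partial v$, which may be the trivial one. Let $Z=W(v)\setminus\partial v$. The agents in $Z$ are honest, and $\Nb(Z)=W(v)$. The letter $C$ denotes constants that may depend on $G$, the instance and the inputs of the policy, but not on $k$, $n$ or the deviation.

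The law of the process is unchanged if rewards are read from independent pre-drawn tables, with no entry used twice. We read each record $(u,i)$ from its own i.i.d.\ sequence, so that $\bar Y^u_i(s)$ is defined for every $s$. Each private copy of UCB1 has its own tables. All other rewards are read from $X^u_i(t)$.

Let $U(s)$ count the sub-optimal plays in the first $s$ steps of the copy of UCB1 belonging to $v$, run indefinitely on its tables. There is an integrable random variable $\Gamma$ such that
\begin{equation}\label{eq:ucb}
U(s)\le C\ln(2s)+\Gamma\qquad\text{for all }s\ge1.
\end{equation}
This is the argument of~\cite[Theorem 1]{Auer}. After $t$ steps, an arm $i\ne i^*$ with more than $8\ln t/\Delta_i^2$ samples is played only if a confidence bound for $i$ or $i^*$ fails at some sample size up to $t$. That has probability at most $2t^{-3}$, and we let $\Gamma$ count these failures over all $i$ and $t$. By the end of epoch $k$, the copy has made at most $S_k=k\lceil e^{\ell_k}\rceil$ steps, and $\ln(2S_k)\le C\ell_k$.

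The calibration of an honest agent $w$ with candidate $a$ is \emph{accurate} if $\mu_a-2\delta\le b_w\le\mu_a$. By Hoeffding's inequality, this fails with probability at most $2e^{-2q\delta^2}\le2e^{-2\ell}$.

\begin{lemma}\label{lem:records}
The probability that all records $(u,i^*)$, $u\in W(v)$, reject $\mu^*$ in epoch $k$ is at most $\ell^{2m}e^{-h}$.
\end{lemma}
\begin{IEEEproof}
Let $x_u>0$. Rejection implies that $s\,\kl^+(\bar Y^u_{i^*}(s),\mu^*)\ge x_uh$ for some $s\le q$. By the Chernoff bound and a union bound, this event has probability at most $qe^{-x_uh}$. It depends only on the pre-drawn sequence of $u$, so these events are independent over $u$. Multiply the bounds and use $\sum_{u\in W(v)}x_u\ge1$.
\end{IEEEproof}

For a test in slot $a$, let $\xi^\circ$ be the challenge computed from the entries $X^{u_1}_a(t)$. If $z$ is an honest participant and remains active, then $u_1$ played $a$ in step 1, so $\xi=\xi^\circ$. The $16d\ge4\ell$ bits of $\xi^\circ$ are independent. Each takes a given value with probability at most $(1+|1-2\mu_a|^\ell)/2$, which is below $e^{-1/2}$ for large $\ell$. Therefore,
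\begin{equation}\label{eq:guess}
\max_{\xi'}\ \mathbb P(\xi^\circ=\xi')\le Ce^{-2\ell}.
\end{equation}

For each component $D\subseteq W(v)$ of $G-\Nb(v)$, fix a loop $(v,u_1,\dots,u_r)$ in which $u_1,u_r\in\partial D$ are non-adjacent and $u_2,\dots,u_{r-1}\in D$. Such a loop exists because $D$ is connected and $\partial D\subseteq\partial v$ is not a clique.

\begin{lemma}\label{lem:test}
Suppose that, at the start of a test of this loop, $v$ is a participant and no member of $D$ is. Then, given the past, $v$ remains active with probability at most $Ce^{-2\ell}$.
\end{lemma}
\begin{IEEEproof}
Condition on the past, on all seeds, and on the entries $X^u_j(t)$ for all $u\ne u_1$, all arms $j$ and all rounds $t$ of the test. The string $\xi^\circ$ is independent of these data.

Every honest agent plays its candidate throughout the test, since the only honest agents with a turn lie in $D$. Consider what $u_r$ would do if its honest neighbours played their candidates and its deviating neighbours played $a$ throughout the test. Since $u_1\notin\Nb(u_r)$, this hypothetical behaviour is determined by the data on which we conditioned. It shows at most one string $\xi'$.

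Now suppose that $v$ remains active. The deviating neighbours of $u_r$ lie in $\partial v\setminus\{u_1,u_r\}$ and have no turn, so by step 3 they did play $a$ throughout. By induction on the rounds, the actual behaviour of $u_r$ equals the hypothetical one. Hence $\xi'$ exists and equals $\xi^\circ$. Now apply~\eqref{eq:guess}.
\end{IEEEproof}

\begin{lemma}\label{lem:agree}
In epoch $k$, the following holds outside an event of probability $Ce^{-2\ell}$. If $v$ is active at the end of Phase 3 with candidate $a$, then every agent in $Z$ was active at the end of Phase 2 with candidate $a$.
\end{lemma}
\begin{IEEEproof}
Exclude the event that $v$ survives some test in the situation of Lemma~\ref{lem:test}. There are at most $Km^2$ relevant tests, so this event has probability at most $Ce^{-2\ell}$.

The set of honest participants in slot $a$ can only shrink, and it contains $v$ until the end. It is therefore constant during at least one of the $m$ sweeps. An honest non-participant plays the same arm in both rounds of the roll call, which makes all of its honest participating neighbours inactive. So, in that sweep, two adjacent honest agents either both participate or both do not.

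Each component $D\subseteq W(v)$ is honest and connected. Hence either all or none of its members participate in that sweep. The second case has been excluded. Thus all of $Z$ participates, and so it did from the start of the slot.
\end{IEEEproof}

\begin{lemma}\label{lem:wrong}
(a) The probability that $v$ is active in Phase 4 of epoch $k$ with a sub-optimal candidate is at most $C\ell^{2m}e^{-\ell-\sqrt\ell}$.

(b) The probability that the candidate of $v$ in epoch $k$ is sub-optimal is at most $C\ell e^{-\ell/2}$.
\end{lemma}
\begin{IEEEproof}
(a) Outside an event of probability $Ce^{-2\ell}$, the conclusion of Lemma~\ref{lem:agree} holds and all honest calibrations are accurate. Suppose that $v$ is active with candidate $a\ne i^*$. Every $u\in W(v)$ lies in $\Nb(w)$ for some $w\in Z$, and $w$ was active with candidate $a$. So the record $(u,i^*)$ rejects $b_w$. As $b_w\le\mu_a<\mu^*$, it also rejects $\mu^*$. Lemma~\ref{lem:records} gives the bound.

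(b) Let $k\ge2$, and suppose that the candidate is sub-optimal. Then either the event in (a) occurred in epoch $k-1$, or the copy of UCB1 played a sub-optimal arm at least $e^{\ell_{k-1}}/K$ times in that epoch. The latter implies $U(S_{k-1})\ge e^{\ell_{k-1}}/K$. By (a), \eqref{eq:ucb} and Markov's inequality, the total probability is at most $C\ell_{k-1}e^{-\ell_{k-1}}$. Finally, $\ell_k/2\le\ell_{k-1}\le\ell_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Epoch $k$ lasts more than $e^{\ell_k}$ rounds, so round $n$ belongs to an epoch of index at most $\bar k=k(n)+1$. We have $\bar k=o(\ln n)$. The value $\bar h$ of $h$ in epoch $\bar k$ is at most $(\rho+o(1))\ln n$.

Call an epoch \emph{good} for $v$ if its candidate is $i^*$ and its calibration is accurate. We divide the plays of arm $i$ by $v$ into five classes.

\emph{1) Phases 1--3 of epochs that are not good.} These phases last at most $C\ell^2e^{\ell/4}$ rounds. By Lemma~\ref{lem:wrong}(b), their expected contribution is at most $C\sum_k\ell_k^3e^{-\ell_k/4}<\infty$.

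\emph{2) Pulses in good epochs.} There are at most $B_G\bar k$ of these.

\emph{3) Phase 2 of good epochs.} There are no such plays if $x_v=0$. Otherwise, fix $0<\zeta<\min_{j\ne i^*}\Delta_j/2$ and put $\kappa_i=\kl(\mu_i+\zeta,\mu^*-\zeta)$. The finitely many epochs with $4\delta>\zeta$ contribute a constant. In later good epochs, $b_v-2\delta\ge\mu^*-\zeta$. A play made when the record has length $s\ge1$ therefore requires that $s<x_v\bar h/\kappa_i$ or $\bar Y^v_i(s)>\mu_i+\zeta$. Each length $s$ occurs at most once. So the expected number of these plays is at most
\[
1+\frac{x_v\bar h}{\kappa_i}+\sum_{s\ge1}e^{-2s\zeta^2}.
\]
As $\zeta$ is arbitrary, this class contributes at most $(\rho+o(1))\,x_v\ln n/\kl(\mu_i,\mu^*)$.

\emph{4) Phase 4 while active.} By Lemma~\ref{lem:wrong}(a), the expected contribution is at most $C\sum_k\ell_k^{2m}e^{-\sqrt{\ell_k}}<\infty$.

\emph{5) Phase 4 while inactive.} There are at most $U(n)$ such plays, and the expectation is $O(\ln n)$ by~\eqref{eq:ucb}.

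All five bounds are uniform in the deviation, which proves (i). For (ii), it remains to show that the fifth class contributes $O(1)$ when nobody deviates.

In that case Lemma~\ref{lem:wrong} applies to every agent. Fix $\zeta$ as above. Call epoch $k$ \emph{clean} if it is good for all agents, and if $\bar Y^u_j(q)\le\mu_j+\zeta$ and $q\kappa_j\ge x_uh$ for all $u$ and all $j\ne i^*$. The last condition holds for all large $k$. Hence, by Lemma~\ref{lem:wrong}(b) and Hoeffding's inequality, epoch $k$ fails to be clean with probability at most $C\ell e^{-\ell/2}$.

In a clean epoch, a record $(u,j)$ with $j\ne i^*$ and at least $q$ entries rejects $b_u-2\delta$. Block $j$ has $q$ rounds, so the record rejects $b_u-2\delta$ by the end of the block in any case. For every agent $w$ we have $b_u-2\delta\le\mu^*-2\delta\le b_w$. Hence all agents are active at the end of Phase 2, with candidate $i^*$. Every roll call and every test in slot $i^*$ then succeeds, and nobody uses UCB1.

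Let $k^*$ be the last epoch that is not clean, with $k^*=1$ if there is none. It is almost surely finite, and
\[
\E[\ell_{k^*}]\le1+C\sum_k\ell_k^2e^{-\ell_k/2}<\infty.
\]
The fifth class has at most $U(S_{k^*})\le C\ell_{k^*}+\Gamma$ plays in total, and this is integrable. This proves (ii). Multiplying by $\Delta_i$ and summing over $v$ and $i$ gives the regret bound.
\end{IEEEproof}

\section*{Appendix B}
Theorems~\ref{thm:lower} and~\ref{thm:loglog} follow from one inequality. Fix a neighbour-proof policy $\Phi$, an instance $\mu$, an agent $v$, an arm $i\ne i^*$ and a number $\eta>0$. Write $W=W(v)$ and $t'=\lceil t^{1+\eta}\rceil$. Let $\pi_t$ be the probability, when nobody deviates, that all agents in $\Nb(v)$ play $i^*$ in all rounds of $(t,t']$.

\begin{lemma}\label{lem:key}
For every $\nu\in(\mu^*,1)$, as $t\to\infty$,
\[
\kl(\mu_i,\nu)\sum_{u\in W}\E[T^u_i(t)]\ge(1+\eta\pi_t-o(1))\ln t.
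\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the deviation.} A \emph{script} $\omega$ consists of a private seed and a full reward table, drawn according to $\mu$, for each agent outside $W$. The script is part of the common seed of the deviators.

Every component $D$ of $G-W$ is a component of $G-\Nb(v)$ whose boundary $\partial D\subseteq\partial v$ is a clique. Each $u\in\partial D$ runs a simulation of $D$. The simulated agents follow $\Phi$, take their seeds and rewards from $\omega$, and observe the real actions and rewards of their neighbours in $\partial D$. Agent $u$ can do this because it observes all of $\partial D$. All members of $\partial D$ obtain the same simulation.

In the deviation $\sigma_t$, each $u\in\partial v$ follows $\Phi^u$ up to round $t$, with its neighbours outside $W$ replaced by their simulated copies. After round $t$ it plays the fixed arm $i^*$.

Up to round $t$, the history of $W$ is then a function of $\omega$ and of the seeds and rewards in $W$. It is the same function as in the run without deviation, with $\omega$ in place of the real seeds and tables outside $W$. Hence, under $\mu$, the two runs can be coupled so that they use the same seeds and tables in $W$ and agree on $W$ up to round $t$.

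\emph{Step 2: the change of measure.} Let $\mu'$ be obtained from $\mu$ by replacing $\mu_i$ with $\nu$, so that $i$ is its unique best arm. We continue to write $i^*$ for the best arm of $\mu$. The deviation $\sigma_t$, including the law of its script, is the same under both instances.

Let $H$ consist of $\omega$, the seeds in $W$, the history of $W$ up to round $t$, and the entries $X^u_{i^*}(s)$ for $u\in\Nb(v)$ and $t<s\le t'$. Let $P$ and $P'$ be its laws under $(\mu,\sigma_t)$ and $(\mu',\sigma_t)$. Only the rewards drawn from arm $i$ inside $W$ have different conditional laws. By the chain rule and Step 1,
\begin{equation}\label{eq:chain}
\mathrm{KL}(P\,\|\,P')=\kl(\mu_i,\nu)\sum_{u\in W}\E[T^u_i(t)].
\end{equation}

Consider the events $B=\{T^v_i(t)\le t/2\}$ and $A=\{v\text{ plays }i^*\text{ throughout }(t,t']\}$. Under $\sigma_t$, both are determined by $H$. Apply~\eqref{eq:np} under both instances, together with Markov's inequality. This gives $P(B)\to1$ and
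\[
P'(B)\le t^{-1+o(1)},\qquad P'(A)\le t^{-1-\eta+o(1)}.
\]
Moreover, $P(A)\ge\pi_t$. Indeed, on the event that defines $\pi_t$, agent $v$ has the same observations up to round $t'$ in the two coupled runs.

Let $\phi=\mathbb I_B\,(1+\eta\,\mathbb I_A)\ln t$. Then
\begin{align*}
\E_P[\phi]&\ge(1+\eta\pi_t-o(1))\ln t,\\
\E_{P'}[e^\phi]&\le1+tP'(B)+t^{1+\eta}P'(A)\le t^{o(1)}.
\end{align*}
The Donsker--Varadhan inequality states that $\mathrm{KL}(P\,\|\,P')\ge\E_P[\phi]-\ln\E_{P'}[e^\phi]$. With~\eqref{eq:chain}, this proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Drop the term $\eta\pi_t$ in Lemma~\ref{lem:key} and let $\nu\downarrow\mu^*$ to get~\eqref{eq:lower}. Hence, for any $\zeta\in(0,1)$ and all large $n$, the numbers
\[
x_u=\frac{\kl(\mu_i,\mu^*)\,\E[T^u_i(n)]}{(1-\zeta)\ln n}
\]
form a cover. Their sum is at least $\lambda(G)$. Multiply by $\Delta_i/\kl(\mu_i,\mu^*)$, sum over $i$, and let $\zeta\downarrow0$.
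\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:loglog}]
Take $\eta=2\epsilon$. On letting $\nu\downarrow\mu^*$, Lemma~\ref{lem:key} and the hypothesis give $1+\eta\limsup_t\pi_t\le1+\epsilon$. So $\limsup_t\pi_t\le1/2$.

Let $t_0=2$ and $t_{j+1}=\lceil t_j^{1+\eta}\rceil$. The number of intervals $(t_j,t_{j+1}]$ contained in $[1,n]$ is $(1+o(1))\ln\ln n/\ln(1+\eta)$. With probability $1-\pi_{t_j}\ge1/2-o(1)$, the $j$th interval contains a sub-optimal play by some member of $\Nb(v)$. The lower limit in the theorem is therefore at least $1/(2\ln(1+2\epsilon))\ge1/(4\epsilon)$.
\end{IEEEproof}

\section*{Appendix C}
Fix a threat $(v,F)\in\mathcal T$. Let $Z$ be its set of witnesses, and let $W=\Nb(Z)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:coal}(i)]
Apart from Lemmas~\ref{lem:test} and~\ref{lem:agree}, Appendix A uses only that $Z$ is honest, that $v\in Z$, and that $\Nb(Z)$ has weight at least one. Every agent occurs in some threat, so Lemma~\ref{lem:wrong} will again apply to all agents when nobody deviates. It therefore suffices to prove Lemma~\ref{lem:agree} for pooled deviations by $F$.

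Call a test of $(z,u_1,\dots,u_r)$ \emph{blocked} if, for some coalition $Q$ and some $1\le s<r$, the following hold at its start:
\begin{itemize}
\item $z$ is an honest participant;
\item the nodes of the loop that lie in $Q$ are exactly $u_1,\dots,u_s$;
\item $u_{s+1}$ is honest and is not a participant.
\end{itemize}
During a blocked test, no action outside $Q$ depends on what happens in $Q$. The other coalitions have no neighbour in $Q$. An honest agent reacts only to its predecessor on the loop, and the only honest agent with a predecessor in $Q$ is $u_{s+1}$, which does not participate. So the behaviour of $u_r\notin Q$ is determined by the past, the seeds and the reward tables outside $Q$. It is thus independent of $\xi^\circ$. By~\eqref{eq:guess} and a union bound, outside an event of probability $Ce^{-2\ell}$, every blocked test in the epoch makes its agent $z$ inactive.

Assume this, and let $v$ be active at the end of Phase 3 with candidate $a$. As before, choose a sweep of slot $a$ during which the set of honest participants is constant. In this sweep no test is blocked, and adjacent honest agents either both participate or both do not.

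Let $w\in Z$. Contract each coalition to a point, and take a simple path from $v$ to $w$ in the resulting graph. Suppose that $w$ does not participate. Then some participant $z$ on the path has a non-participant $y$ as the next honest node. These two are not adjacent. Distinct coalitions are not adjacent either, so exactly one coalition $Q$ lies between them on the path.

In $G-Q$, the path joins $z$ to $v$ and $y$ to $w$. Also, $v$ is joined to $w$ in $G-Q$, because $w$ is a witness. So there is a simple path from $y$ to $z$ in $G-Q$, and it has an interior node. Going from $z$ through $Q$ to $y$, and returning along this path, gives a loop whose test is blocked. This is a contradiction, so every witness participates.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:coal}(ii)]
Let $D$ be a component of $G-W$. An honest neighbour of a witness is a witness, so $\partial D\subseteq W\setminus Z\subseteq F$. We claim that $\partial D$ lies in one coalition.

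Suppose instead that $u\in\partial D\cap Q$ and $u'\in\partial D\setminus Q$ for some coalition $Q$. Let $z$ and $z'$ be witnesses adjacent to $u$ and $u'$, respectively. Take a path from $u$ to $u'$ with interior in $D$, and let $y$ be the node that follows its last node in $Q$. Then $y\notin F$, so $y\ne u'$ and $y\in D$. In $G-Q$, the rest of the path joins $y$ to $z'$, and hence to $v$. For any other coalition $Q'$, the node $y$ is joined in $G-Q'$ through $Q$ to $z$, and hence to $v$. So $y$ is a witness, which contradicts $y\in D$.

The members of $\partial D$ thus have access to all actions and rewards of $\partial D$, and can simulate $D$ as in Step 1 of Lemma~\ref{lem:key}. Let them do so, for every $D$, while the other members of $F$ follow $\Phi$. Then~\eqref{eq:chain} and the bounds on $P(B)$ and $P'(B)$ hold as before. Taking $\phi=\mathbb I_B\ln t$ gives
\[
\kl(\mu_i,\nu)\sum_{u\in W}\E[T^u_i(t)]\ge(1-o(1))\ln t.
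\]
The rest is as in the proof of Theorem~\ref{thm:lower}.
\end{IEEEproof}

\end{document}
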